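\documentclass[onecolumn,a4paper,11pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\PAIR}{{\tt PAIR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Statistical Privacy Can Nearly Square\\ the Number of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential Privacy (DP) protects an entry against an adversary who knows all other entries. Statistical Privacy (SP) assumes that he knows only their distribution. The weaker notion is meant to let a curator answer more queries. To prove that it does, one has to beat every DP mechanism, including those that exploit the same distributional assumption.

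This paper proves such an advantage and determines its size. The database has $n$ iid Gaussian entries with unknown mean and identity covariance. Each entry consists of $m$ blocks of dimension $d$, with $d$ above a constant. The $k$-th property query asks for the probability that block $k$ has squared length above $d$. For constant $\ee\le1$, small constant mean square error, and $\delta=n^{-c}$ with constant $c\ge7$, the largest number of queries that can be answered against an adversary who knows $K$ other entries is
\[
 \min\{\,n^2\sqrt d,\ \ n^4/K,\ \ n^6\,\}
\]
up to factors polylogarithmic in $n$. For $d\ge n^8$, DP thus allows about $n^3$ queries and SP about $n^6$, and one known entry reduces the latter to $n^4$. The mechanism comes from a general composition theorem for queries about pairs of entries. Its privacy needs independent blocks, but no Gaussian assumption. In contrast, if privacy and accuracy are required on a convex collection of distributions, then for property queries and constant error SP saves only constant factors in database size and error.
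\end{abstract}

\begin{IEEEkeywords}
privacy, composition, background knowledge, lower bounds
\end{IEEEkeywords}

\section{Introduction}

Differential privacy \cite{DMNS06} is designed for an adversary who knows the whole database apart from one entry. Noiseless privacy \cite{BBG11}, distributional DP \cite{BGKS13}, DP with partial knowledge \cite{DMKB19} and statistical privacy \cite{BR25} let some or all of the other entries be random from his point of view. This adds an assumption that may fail \cite{SU20}, so one would like to know what it buys.

Breutigam and Reischuk \cite{BR26} put the question in a concrete form. They fix the privacy parameters and the utility loss and count the property queries that each notion permits. In their examples a random partition analyzed under SP answers more queries than Gaussian noise calibrated by a DP composition formula. This compares two particular mechanisms, and Example~\ref{ex:table} below shows that the outcome depends on the calibration. It leaves open whether the best SP mechanism beats the best DP mechanism, by how much, and what remains of the advantage once the adversary learns a few entries.

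We answer these three questions, up to logarithmic factors, for a standard statistical model: measuring the strength of many signals in Gaussian noise. The parameter $\ee$ and the error are constants throughout. The results are as follows.
\begin{itemize}
\item For iid entries with independent blocks, almost $\min\{n^4/K,n^6\}$ queries about pairs of entries, one for each block, can be answered privately against an adversary who knows $K$ entries. The answers are accurate if the total first-order variance of the queries is slightly below $n^2$ (Theorem~\ref{thm:comp}).
\item For property queries about the lengths of $d$-dimensional Gaussian blocks, with $d$ above a constant, small error and $\delta=n^{-c}$, $c\ge7$, the optimal number of queries is $\min\{n^2\sqrt d,n^4/K,n^6\}$ up to polylogarithmic factors (Theorem~\ref{thm:main}). This covers every amount of knowledge from SP ($K=0$) to DP ($K=n-1$).
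\item For property queries on a convex collection of distributions, every SP mechanism yields a DP mechanism with twice the error on a database that is larger by a constant factor (Theorem~\ref{thm:convex}).
\end{itemize}

The advantage has the following source. The inner product of two Gaussian entries carries information about the signal strength, but in high dimension it is almost independent of each of the two entries. An adversary who knows both entries can compute it and look for its trace in the answers. An adversary who knows only the critical entry cannot. This is not yet a privacy guarantee, because SP must protect every value of the critical entry, including values aligned with the signal. The curator has to remove such values without revealing that he did so. The exponent $6$ is determined by the smallest alignment he can detect.

Section~\ref{sec:def} fixes the model. Section~\ref{sec:pair} describes the mechanism and Section~\ref{sec:comp} proves the composition theorem. Section~\ref{sec:limit} gives three attacks that match it on Gaussian databases. Section~\ref{sec:appl} compares SP with DP.

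\subsection{Related Results}

Composition for distribution-based notions was studied by Bhaskar et al.\ \cite{BBG11} for databases that are refreshed between queries, and by Desfontaines et al.\ \cite{DMKB19} in terms of the dependency between queries. Breutigam and Reischuk use subsampling \cite{BR25b} and random partitions \cite{BR26}. We use their partition technique to reduce the error. For Pufferfish privacy \cite{KM14}, Bai et al.\ \cite{BHG26} show that linear composition forces inequalities of DP type. We are not aware of earlier matching bounds on the number of queries as a function of the number of known entries.

Fingerprinting and tracing attacks \cite{BUV14,DSS15,KU20} show that in general only $O(n^2)$ property queries can be answered with small constant error. In the version for product distributions the attacker needs only the distribution and the critical entry, so there SP has no advantage in the exponent. Our attacks use the same correlation argument, in the score form of \cite{CWZ23} and \cite{GL95}. The first attack is essentially the known one. The other two use known entries and atypical values of the critical entry.

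For a single statistic of pairs, a DP error of order $n^{-3/2}$ is known from the work of Borgs et al.\ \cite{BCS18} and Sealfon and Ullman \cite{SU19} on random graphs, of Narayanan \cite{N22} on Gaussian mean testing, and of Chaudhuri et al.\ \cite{CLP24} on degenerate U-statistics. This rate corresponds to our exponent $3$, and the use of concentrated row sums comes from these papers. Closest in spirit is the separation of oblivious from adaptive contamination in robust mean testing by Canonne et al.\ \cite{CHL23}. They also exploit that a value fixed in advance is nearly uncorrelated with the other samples, and they also have to control the dependencies created by filtering. Their result concerns the correctness of one test and gives no privacy guarantee against the oblivious adversary. We further use propose-test-release \cite{DL09} and the tensorization of forward and reverse hypercontractivity \cite{AG76,MOS13}.

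\section{Databases, Background Knowledge and Privacy}\label{sec:def}

A database consists of $n$ independent entries $X_1,\dots,X_n$ with a common distribution $\mu$ on a space $W$. The curator knows a collection $\cP$ containing $\mu$. The adversary knows $\mu$ itself. A mechanism is a randomized map on $W^n$.

We write $Y\approx_{\ee,\delta}Y'$ if $\Pr[Y\in A]\le e^\ee\Pr[Y'\in A]+\delta$ for all measurable $A$, and the same holds with $Y,Y'$ exchanged. This relation is preserved by postprocessing and by taking mixtures. As in \cite{BR26}, a known entry is modeled by a point distribution.

\begin{definition}[Statistical Privacy with $K$ Known Entries]
A mechanism $M$ achieves $(\ee,\delta,K)$-SP for $\cP$ if the following holds for all $\mu\in\cP$, all indices $j$ and all $v,w\in W$. Fix at most $K$ entries other than $j$ to arbitrary values and draw the remaining ones independently from $\mu$. If $D_v$ and $D_w$ denote the resulting databases with $X_j=v$ and $X_j=w$, then $M(D_v)\approx_{\ee,\delta}M(D_w)$.
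\end{definition}

For $K=0$ this is statistical privacy in the sense of \cite{BR25,BR26}. For $K=n-1$ it is $(\ee,\delta)$-DP, whatever $\cP$ is.

\begin{definition}[Error]
A property query is a measurable map $F_k:W\to\{0,1\}$. Its value is $p_k(\mu)=\E F_k(X)$ for $X\sim\mu$. A mechanism answers $m$ queries with values $p_1,\dots,p_m$ with error $\alpha$ on $\mu$ if
\[
 \frac1m\sum_{k=1}^m\E\big(M(X_1,\dots,X_n)_k-p_k(\mu)\big)^2\le\alpha^2 .
\]
It has error $\alpha$ on $\cP$ if this holds for every $\mu\in\cP$.
\end{definition}

Comparing the answers with the frequencies in the database instead would change the error by at most $1/(2\sqrt n)$.

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\|U\|_s=(\E|U|^s)^{1/s}$ for a random variable $U$. We read $n^4/0$ as $\infty$. The parameters $\ee,\alpha\in(0,1]$ are constants and $n$ is sufficiently large. A quantity is \emph{negligible} if it is $O(n^{-c})$ for every $c$. All asymptotic estimates are uniform in $m$, $K$, the queries, the distribution and the fixed values.

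\section{Pair Queries and Regular Sets}\label{sec:pair}

Let $W=V^m$, so that an entry $x=(x^1,\dots,x^m)$ consists of $m$ blocks. Let $\cP_{\rm ind}$ be the collection of all product distributions $\mu^1\times\dots\times\mu^m$ on $W$.

\begin{definition}[Pair Queries]
A pair query on block $k$ is a symmetric measurable map $H_k:V\times V\to[0,1]$. For $X\sim\mu$ put $u_k(x)=\E H_k(x,X^k)$. The value of the query is $h_k(\mu)=\E u_k(X^k)$. The total first-order variance of $H_1,\dots,H_m$ is
\[
 \zeta(\mu)=\sum_{k=1}^m\Var u_k(X^k).
\]
\end{definition}

Given a database, draw independently for every unordered pair $\{i,l\}$ of distinct indices and every $k$ a bit $B^k_{il}$ with mean $H_k(X_i^k,X_l^k)$. Put $B_{il}=(B^1_{il},\dots,B^m_{il})$. For $S\subseteq[n]$ let $b(S)\in[0,1]^m$ be the average of $B_{il}$ over the pairs in $S$. Set
\[
 q=\lceil\log^2n\rceil,\qquad t=n^4/\log^8n,\qquad \nu=n^{-2q}.
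\]

\begin{definition}[Regular Sets]
For $T\subseteq[n]$ and distinct $i,i'\in T$ put $G_l=B_{il}-B_{i'l}$ and
\[
 Q_{ii'}(T)=\Big\|\sum_lG_l\Big\|^2-\sum_l\|G_l\|^2 ,
\]
where $l$ ranges over $T\setminus\{i,i'\}$. A set $S$ is \emph{regular} if $Q_{ii'}(T)\le t$ for all $T\subseteq S$ with $|T|\ge n-3q$ and all distinct $i,i'\in T$.
\end{definition}

The statistic $Q$ compares two rows of the array $B$. Subtracting $\sum_l\|G_l\|^2$ removes the expected contribution of their random fluctuations, which can be far larger than $t$.

\begin{definition}[The Mechanism \PAIR]\
\begin{enumerate}
\item Draw the array $B$. Choose a largest regular set $S$ by a fixed rule and put $\kappa=n-|S|$.
\item If $\kappa>q$, stop. Otherwise continue with probability $1/(1+e^{\ee(\kappa-q/2)/2})$ and stop with the remaining probability. When stopping, output $\bot$.
\item Output a vector $Y_S\in\{0,1\}^m$ whose bits are drawn independently with means $\frac14+\frac12b(S)_k$.
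\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:stop}
The decision to stop is $(\ee/2,\delta)$-DP for a negligible $\delta$.
\end{lemma}
\begin{IEEEproof}
For databases that differ in entry $j$, couple the arrays so that they agree on all pairs not containing $j$. Subsets of regular sets are regular, and regularity of $S$ depends only on pairs in $S$. So if $S$ is regular for one array, $S\setminus\{j\}$ is regular for the other, and the values of $\kappa$ differ by at most $1$. The logistic probability in step 2 and its complement then change by a factor of at most $e^{\ee/2}$. The cutoff at $q$ changes them by at most $e^{-\ee q/4}$.
\end{IEEEproof}

The set $S$ depends on all blocks, so conditioning on it destroys their independence. The next lemma will show that this hardly affects the output. Its bound does not depend on $m$.

\begin{lemma}\label{lem:hyper}
Let $(Z_k,Y_k)$, $k\in[m]$, be independent pairs of random variables with finite ranges. Suppose that for some $\lambda\le1/8$ and all $k,z,y$
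\[
 \big|\Pr[Z_k=z,Y_k=y]-\Pr[Z_k=z]\Pr[Y_k=y]\big|\le\lambda\Pr[Z_k=z]\Pr[Y_k=y].
\]
Then for all functions $f,g$ with values in $[0,1]$ and $x=\E f(Z)\,\E g(Y)$,
\[
 x^{1/(1-2\lambda)}\ \le\ \E[f(Z)g(Y)]\ \le\ x^{1/(1+2\lambda)} .
\]
\end{lemma}
\begin{IEEEproof}
We show for all nonnegative $f,g$ that
\begin{equation}\label{eq:hyper}
 \|f\|_{1-2\lambda}\|g\|_{1-2\lambda}\le\E[fg]\le\|f\|_{1+2\lambda}\|g\|_{1+2\lambda}.
\end{equation}
The lemma follows since $f^{1+2\lambda}\le f\le f^{1-2\lambda}$ for $f\in[0,1]$.

Let $m=1$. We may assume $\E f=\E g=1$. Put $a=\E|f-1|\le2$ and $a'=\E|g-1|\le2$. Since $\E[fg]-1=\E[(f-1)(g-1)]$, the hypothesis gives $|\E[fg]-1|\le\lambda aa'\le1/2$. Hence
\[
 -\lambda(a^2+a'^2)\le\log\E[fg]\le\tfrac\lambda2(a^2+a'^2).
\]
Now $\log\|f\|_s=\frac{s-1}{s}D_s$, where $D_s$ is the R\'enyi divergence of the law with density $f$ from the law of $Z$. Pinsker's inequality for these divergences and their monotonicity in $s$ give $D_s\ge\min\{s,1\}\,a^2/2$ \cite{EH14}. Thus $\log\|f\|_{1+2\lambda}\ge\lambda a^2/2$ and $\log\|f\|_{1-2\lambda}\le-\lambda a^2$. The same holds for $g$, which proves \eqref{eq:hyper}.

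For $m>1$, fix $(Z_1,Y_1)$ and apply the induction hypothesis to the other pairs. Then apply the case $m=1$ to the functions $z\mapsto\|f(z,\cdot)\|_s$ and $y\mapsto\|g(y,\cdot)\|_s$ with $s=1\pm2\lambda$.
\end{IEEEproof}

\section{Composition}\label{sec:comp}

\subsection{Privacy}

In this subsection assume
\begin{equation}\label{eq:range}
 m\le n^6/\log^{20}n,\qquad Km\le n^4/\log^{20}n .
\end{equation}
Fix $\mu\in\cP_{\rm ind}$, the critical index $j$, the known entries and two values $v,w$. This defines two experiments, one with $X_j=v$ and one with $X_j=w$. The index $j$ and the known indices are called \emph{fixed}, the others \emph{free}.

For $|S|\ge n-q$ let $E_S$ be the event that \PAIR{} chooses $S$ and does not stop. Call $S$ \emph{likely} in an experiment if $\Pr[E_S]\ge\nu$. There are at most $(n+1)^q$ such sets $S$, likely or not, and $(n+1)^q\nu$ is negligible. Put $\beta(S)=\E b(S)$. This expectation is not conditioned on $E_S$.

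\begin{lemma}\label{lem:likely}
Let $S$ be likely in one of the experiments, and let $S'$ be likely in the same or the other one. With each expectation taken in the respective experiment,
\[
 \|\beta(S)-\beta(S')\|=O(\log^{-2}n).
\]
\end{lemma}
\begin{IEEEproof}
Let $T\subseteq S$ with $|T|\ge n-3q$, and let $r_i=\sum_{l\in T\setminus\{i\}}\E B_{il}$ be the expected row sums. We first show
\begin{equation}\label{eq:rows}
 \|r_i-r_{i'}\|^2=O(t)\qquad\text{for all }i,i'\in T.
\end{equation}
If $i$ and $i'$ are both free, then $r_i=r_{i'}$. So let $i\ne i'$ with at least one of them fixed. Then $T\setminus\{i,i'\}$ contains at most $K$ fixed indices.

Given $X_i$ and $X_{i'}$, the vectors $G_l$ are independent. Let $\gamma_l$ be their conditional means, $a=\sum_l\gamma_l$ and $J=\E\|a\|^2$. Since $r_i-r_{i'}=\E a$, it suffices to show $J=O(t)$. For $Q=Q_{ii'}(T)$ we have
\[
 \E Q=J-\E\sum_l\|\gamma_l\|^2 .
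\]
Always $\|\gamma_l\|^2\le m$. If $K>n/2$, the sum is therefore at most $2Km$. If $K\le n/2$, there are $n'\ge n/3$ free indices $l$, and they all have the same $\gamma_l=\gamma$. From $\|n'\gamma\|\le\|a\|+K\sqrt m$ we obtain
\[
 n'\|\gamma\|^2\le\frac{2\|a\|^2+2K^2m}{n'}\le\frac{\|a\|^2}{2}+3Km .
\]
In both cases
\begin{equation}\label{eq:meanQ}
 \E Q\ge J/2-4Km .
\end{equation}

Write $Q=\sum_kQ_k$, where $Q_k=A_k^2-\sum_l(G_l^k)^2$ and $A_k=\sum_lG_l^k$. The $Q_k$ are independent because the blocks are, and $0\le Q_k+n\le A_k^2+n$. Given $X_i,X_{i'}$, the difference $A_k-a_k$ is a sum of at most $n$ independent, centered, bounded variables, so its fourth moment is $O(n^2)$. Together with $|a_k|\le n$ this gives
\[
 \sum_k\E(Q_k+n)^2=O\big(n^2(J+m)\big).
\]
A sum of independent nonnegative variables $\xi_k$ falls at least $s>0$ below its mean with probability at most $\exp(-s^2/(2\sum_k\E\xi_k^2))$ \cite{M03}. On the other hand $\Pr[Q\le t]\ge\Pr[E_S]\ge\nu$. With $L=\log(1/\nu)=O(\log^3n)$ it follows that
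\[
 \E Q\le t+O\big(n\sqrt{L(J+m)}\big).
\]
Combined with \eqref{eq:meanQ}, this yields $J=O(t+Km+n^2L+n\sqrt{Lm})$. By \eqref{eq:range} every term is $O(t)$, which proves \eqref{eq:rows}.

If $\bar r$ is the average of the $r_i$ over $T$, then
\[
 \beta(T)-\beta(T\setminus\{i\})=\frac{2(r_i-\bar r)}{(|T|-1)(|T|-2)} .
\]
By \eqref{eq:rows} this has norm $O(\sqrt t/n^2)=O(\log^{-4}n)$. The set $T_0=(S\cap S')\setminus\{j\}$ has at least $n-2q-1\ge n-3q$ elements. It is reached from each of $S$ and $S'$ by at most $q+1$ deletions, and $\beta(T_0)$ is the same in both experiments. Summing over the deletions proves the lemma.
\end{IEEEproof}

\begin{lemma}\label{lem:priv}
Under \eqref{eq:range}, \PAIR{} achieves $(\ee,\delta,K)$-SP for $\cP_{\rm ind}$ with a negligible $\delta$.
\end{lemma}
\begin{IEEEproof}
Define $Y_S$ as in step 3 for every $S$ with $|S|\ge n-q$, whether or not $S$ is chosen. We claim that in each experiment and for all $A\subseteq\{0,1\}^m$
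\begin{equation}\label{eq:dec}
 \Pr[E_S,\ Y_S\in A]=e^{\pm o(1)}\Pr[E_S]\Pr[Y_S\in A]\pm O(\nu).
\end{equation}
The average $b(S)_k$ is a function of the independent entries and of independent coins for the pairs. An entry changes it by $O(1/n)$ and a coin by $O(1/n^2)$. By McDiarmid's inequality, $|b(S)_k-\beta(S)_k|\le n^{-1/4}$ for all $k$, except with probability $2me^{-\Omega(\sqrt n)}\le\nu$. Define $\tilde Y$ like $Y_S$, but with $b(S)_k$ clipped to this interval. The two vectors can be coupled to agree except with probability $\nu$.

Let $Z_k$ be the array of all bits $B_{il}^k$. The pairs $(Z_k,\tilde Y_k)$ are independent. They satisfy the hypothesis of Lemma~\ref{lem:hyper} with $\lambda=4n^{-1/4}$, because each value of $\tilde Y_k$ has probability at least $1/4$. Apply that lemma to $f(Z)=\Pr[E_S\mid Z]$ and the indicator $g$ of $A$. If $x=\E f\,\E g\ge\nu^2$, then $\E[fg]=e^{\pm o(1)}x$, since $\lambda\log(1/\nu)=o(1)$. Otherwise $x$ and $\E[fg]$ are both at most $\nu$. This proves \eqref{eq:dec}.

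Without conditioning, $Y_S$ has independent bits with means $\frac14+\frac12\beta(S)_k\in[\frac14,\frac34]$. For likely sets $S,S'$ the $k$-th bits of $Y_S$ and $Y_{S'}$ therefore satisfy $\approx_{\ee_k,0}$ with $\ee_k=2|\beta(S)_k-\beta(S')_k|$. By Lemma~\ref{lem:likely}, $\rho=(\sum_k\ee_k^2)^{1/2}=O(\log^{-2}n)$. Products of such coordinates satisfy $\approx_{\ee',\delta'}$ for every $\delta'\in(0,1)$ and $\ee'=\rho^2/2+\rho\sqrt{2\log(1/\delta')}$ \cite{BS16}. The negligible choice $\delta'=e^{-\log^2n}$ gives $\ee'=o(1)$.

Let $Y^*$ have the law of $Y_S$ for one likely set in one experiment, or any law if no likely set exists. Summing \eqref{eq:dec} over $S$ shows, in both experiments and up to negligible additive terms,
\[
 \Pr[\text{output}\in A]=e^{\pm o(1)}\Pr[\text{no stop}]\,\Pr[Y^*\in A].
\]
Lemma~\ref{lem:stop} compares $\Pr[\text{no stop}]$ and $\Pr[\text{output}=\bot]$ between the experiments. Since $\ee/2+o(1)\le\ee$, the lemma follows.
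\end{IEEEproof}

\subsection{Utility}

\begin{lemma}\label{lem:util}
Let all entries be drawn from $\mu\in\cP_{\rm ind}$. If $m\le n^6/\log^{20}n$ and $\zeta(\mu)\le n^2/\log^{20}n$, then \PAIR{} outputs $Y_{[n]}$ except with negligible probability.
\end{lemma}
\begin{IEEEproof}
Fix $T,i,i'$ and put $N=|T|-2$. Given $X_i,X_{i'}$, the vectors $G_l$ are iid with independent coordinates and mean $\gamma$, where $\gamma_k=u_k(X_i^k)-u_k(X_{i'}^k)$. The quantity $\|\gamma\|^2$ has expectation $2\zeta(\mu)$ and is a sum of independent variables in $[0,1]$. By Chernoff's bound it is at most $4n^2/\log^{20}n$, except with probability $e^{-n}$. Condition on such values of $X_i,X_{i'}$ and put $Z=\sum_l(G_l-\gamma)$. Then
\[
 Q_{ii'}(T)=N(N-1)\|\gamma\|^2+2N\ip{\gamma}{Z}+\sum_k(\xi_k-\E\xi_k),
 \qquad \xi_k=Z_k^2-\sum_l(G_l^k)^2 .
\]
The first term is at most $t/3$. By Hoeffding's inequality the second exceeds $t/3$ with probability $\exp(-\Omega(t^2/n^5))\le e^{-n}$. The $\xi_k$ are independent with subexponential norm $O(n)$. By Bernstein's inequality the third term exceeds $t/3$ with probability at most
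\[
 \exp\big(-\Omega(\min\{t^2/(mn^2),\,t/n\})\big)\le\exp(-\Omega(\log^4n)).
\]
There are $\exp(O(\log^3n))$ triples $(T,i,i')$ with $|T|\ge n-3q$. Hence $[n]$ is regular except with negligible probability. In that case the mechanism stops with probability at most $e^{-\ee q/4}$.
\end{IEEEproof}

One run of \PAIR{} gives one bit for each query. A random partition turns these bits into accurate answers.

\begin{theorem}[Composition]\label{thm:comp}
Let $\ee,\alpha\in(0,1]$ and $c>0$ be constants, let $n$ be sufficiently large and $0\le K\le n-1$. Let $H_1,\dots,H_m$ be pair queries, one for each block, with
\[
 m\le\min\{n^4/K,\ n^6\}/\log^{21}n .
\]
Then some mechanism achieves $(\ee,n^{-c},K)$-SP for $\cP_{\rm ind}$ and answers the queries with error $\alpha$ on every $\mu\in\cP_{\rm ind}$ with $\zeta(\mu)\le n^2/\log^{21}n$.
\end{theorem}
\begin{IEEEproof}
Choose $r=\lceil2/\alpha^2\rceil$ disjoint random samples of size $\lfloor n/r\rfloor$ and run \PAIR{} on each. Replace $\bot$ by the zero vector. Answer query $k$ by the average of $2Y_k-\frac12$ over the $r$ outputs $Y$. As $r$ is constant, Lemmas~\ref{lem:priv} and~\ref{lem:util} apply to the samples.

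Given the partition, the runs are independent and at most one of them depends on the critical entry. So Lemma~\ref{lem:priv} gives privacy. By Lemma~\ref{lem:util}, outside an event of negligible probability each answer equals an average of $r$ independent variables with mean $h_k(\mu)$ and variance at most $1$. The answers are bounded, so the mean square error is at most $\alpha^2/2+o(1)$.
\end{IEEEproof}

The mechanism itself does not depend on $K$ or $\mu$. The condition on $\zeta$ is needed only for accuracy.

\section{Limits of Composition}\label{sec:limit}

\subsection{Gaussian Databases}

Let $V=\R^d$. Let $\cG_{m,d}\subseteq\cP_{\rm ind}$ consist of all distributions $\cN(\theta,I)$ with $\theta=(\theta^1,\dots,\theta^m)\in(\R^d)^m$. The \emph{length queries} are the property queries
\[
 F_k(x)=1\iff\|x^k\|^2>d .
\]
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We replace each length query by the pair query $H(x,x')=\Phi(\ip{x}{x'}/\sqrt d)$.

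\begin{lemma}\label{lem:gauss}
Let $\psi=\|\theta^k\|^2/\sqrt d$. As $d\to\infty$, both $p_k-\Phi(\psi/\sqrt2)$ and $h_k-\Phi(\psi/\sqrt2)$ tend to $0$, uniformly in $\theta$. Moreover $\zeta\le25m/\sqrt d$ on $\cG_{m,d}$.
\end{lemma}
\begin{IEEEproof}
We omit the index $k$. Let $g,g'\sim\cN(0,I_d)$ and $\xi\sim\cN(0,1)$ be independent. Then $p$ and $h$ are the probabilities that
\[
 \psi+\frac{2\ip{\theta}{g}}{\sqrt d}+\frac{\|g\|^2-d}{\sqrt d}
 \qquad\text{and}\qquad
 \psi+\frac{\ip{\theta}{g+g'}}{\sqrt d}+\Big(\frac{\ip{g}{g'}}{\sqrt d}+\xi\Big)
\]
are positive. The middle terms have variance at most $4\psi/\sqrt d$. The last terms do not depend on $\theta$ and converge to $\cN(0,2)$. This gives uniform convergence for bounded $\psi$. For $\psi\ge1$, Chebyshev's inequality gives $p,h\ge1-6/\psi$, which covers large $\psi$.

Next, $u(x)=\Phi(z(x))$ with $z(x)=\ip{x}{\theta}/\sqrt{d+\|x\|^2}$, and $\|\nabla z\|^2\le\|\theta\|^2/d=\psi/\sqrt d$. For $X=\theta+g$ the Gaussian Poincar\'e inequality gives
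\[
 \Var u(X)\le\frac{\psi}{\sqrt d}\,\E\,\varphi(z(X))^2 .
\]
This suffices if $\psi\le1$. If $\psi>1$, then except with probability $5/\psi$ we have $\ip{X}{\theta}\ge\|\theta\|^2/2$ and $\|g\|^2\le\psi d$. In that case $d+\|X\|^2\le5\psi d$ and $z(X)^2\ge\psi/20$. Hence $\E\,\varphi(z(X))^2\le e^{-\psi/20}+5/\psi\le25/\psi$.
\end{IEEEproof}

For the following lemmas, let $M$ be any mechanism that achieves $(\ee,\delta,K)$-SP for $\cG_{m,d}$ with $\ee\le1$ and $\delta\le n^{-7}$, and that answers the length queries with error $\alpha\le1/200$ on $\cG_{m,d}$. Let $d$ exceed a sufficiently large constant.

We choose $\theta$ at random. Draw $\tau_1,\dots,\tau_m\in[1,2]$ independently with density $f(\tau)=2\sin^2(\pi(\tau-1))$, and put
\[
 \lambda_k=\tau_k/\sqrt d,\qquad\theta^k=\sqrt{\lambda_k}\,z^k,\qquad X_i^k=\theta^k+g_i^k,
\]
with independent $z^k,g^k_i\sim\cN(0,I_d)$. Clip the $k$-th answer to $[\Phi(1/\sqrt2),\Phi(\sqrt2)]$ and apply $\sqrt2\,\Phi^{-1}$. This $10$-Lipschitz map gives an estimate $\hat\tau_k\in[1,2]$. Let $\Delta=\hat\tau-\tau\in[-1,1]^m$. Since $\|\theta^k\|^2/\sqrt d=\tau_k\|z^k\|^2/d$, Lemma~\ref{lem:gauss} shows for large $d$ that
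\begin{equation}\label{eq:risk}
 \E\|\Delta\|^2\le m/(4\pi)^2 .
\end{equation}
We may assume $m\le n^7$. Otherwise we restrict all vectors to the $n^7$ indices with the smallest $\E\Delta_k^2$, leaving the other blocks untouched in the database. This preserves \eqref{eq:risk}, and Lemma~\ref{lem:third} then gives a contradiction.

\begin{lemma}\label{lem:score}
There is an index $j$ with
\begin{equation}\label{eq:score}
 \sum_k\E\big[\Delta_k\ip{g_j^k}{\theta^k}/\tau_k\big]\ge m/n .
\end{equation}
\end{lemma}
\begin{IEEEproof}
For fixed $z$, the derivative of the log-density of the database with respect to $\tau_k$ is $\sum_i\ip{g_i^k}{\theta^k}/(2\tau_k)$. Since $f$ vanishes at $1$ and $2$, integration by parts in $\tau_k$ gives
\[
 \E\Big[\Delta_k\Big(\frac{f'(\tau_k)}{f(\tau_k)}+\sum_i\frac{\ip{g_i^k}{\theta^k}}{2\tau_k}\Big)\Big]=1 .
\]
Sum over $k$. As $\E(f'/f)^2=4\pi^2$, the terms with $f'/f$ contribute at most $m/2$ by Cauchy--Schwarz and \eqref{eq:risk}. Averaging over $i$ yields $j$.
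\end{IEEEproof}

This $j$ is the critical index. In each attack the adversary's \emph{view} consists of $\tau$, $\theta$, the value of entry $j$, at most $K$ other entries, and his own coins. Let $\Delta'$ be the error vector when entry $j$ is replaced by a fresh draw from $\cN(\theta,I)$. Privacy gives $\Delta\approx_{\ee,\delta}\Delta'$ conditionally on the view.

\begin{lemma}\label{lem:attack}
Let $R\in\R^m$ be a function of the view with $\E R_k^2\le b^2$ for all $k$. If the variables $\Delta'_kR_k$ are centered and pairwise uncorrelated, then
\[
 |\E\ip{\Delta}{R}|\le2b\sqrt m+4\sqrt\delta\,bm .
\]
\end{lemma}
\begin{IEEEproof}
The variables $U=\ip{\Delta}{R}$ and $U'=\ip{\Delta'}{R}$ satisfy $U\approx_{\ee,\delta}U'$, $\E U'=0$, $\|U'\|_2\le b\sqrt m$ and $\|U\|_2\le bm$. Integrating
\[
 \Pr[U>s]\le e^\ee\Pr[U'>s]+\min\{\delta,\|U\|_2^2/s^2\}
\]
over $s>0$ gives $\E U_+\le e^\ee\E U'_++2\sqrt\delta\|U\|_2$. In the same way $\E U_-\ge e^{-\ee}\E U'_--2\sqrt\delta\|U'\|_2$. Hence $\E U\le\sinh(\ee)\,\E|U'|+4\sqrt\delta\,bm$. The same argument applies to $-U$.
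\end{IEEEproof}

\subsection{Typical Values and Known Entries}

\begin{lemma}\label{lem:first}
If $d\le n^8$, then $m\le16n^2\sqrt d$.
\end{lemma}
\begin{IEEEproof}
Take $R_k=\ip{g_j^k}{\theta^k}/\tau_k$, so that $\E R_k^2\le\sqrt d$. The vector $\Delta'$ does not depend on $g_j$. Given everything except $g_j$, the $R_k$ are independent and centered. Lemma~\ref{lem:attack} and \eqref{eq:score} give $m/n\le2d^{1/4}\sqrt m+4mn^{-3/2}$. The last term is at most $m/(2n)$.
\end{IEEEproof}

\begin{lemma}\label{lem:second}
If $K\ge1$, then $m\le48n^4/K$.
\end{lemma}
\begin{IEEEproof}
Fix $\tau$ and a block $k$. The Gaussian vector $y=\theta^k/\lambda_k-\sum_lg_l^k$ is uncorrelated with every $X_i^k$, so it is independent of the database. Since $y=(n+1/\lambda_k)\theta^k-\sum_lX_l^k$, the vector $g_j^k$ is a linear combination of $y$ and the $X_l^k$. Therefore the conditional expectation of $\ip{g_j^k}{y}$ given the database is constant, and it equals $\E\ip{g_j^k}{y}=-d$. Put
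\[
 N_l^k=\frac{\ip{g_j^k}{g_l^k}}{\sqrt d}\quad(l\ne j),\qquad N_j^k=\frac{\|g_j^k\|^2-d}{\sqrt d}.
\]
We have shown that $\ip{g_j^k}{\theta^k}/\tau_k-\sum_lN_l^k$ is centered given $\tau$ and the database. So \eqref{eq:score} becomes $\sum_l\E\ip{\Delta}{N_l}\ge m/n$.

By averaging there is a set $T\subseteq[n]\setminus\{j\}$ of size $K$ for which
\[
 R=\sum_{l\in T}N_l+\frac{K}{n-1}N_j\qquad\text{satisfies}\qquad\E\ip{\Delta}{R}\ge\frac{Km}{n^2}.
\]
An adversary who knows the entries in $T$ can compute $R$. We have $\E R_k^2\le K+2\le3K$. Given everything except $g_j$, the $R_k$ are independent and centered. Lemma~\ref{lem:attack} gives $Km/n^2\le2\sqrt{3Km}+4m\sqrt{3K\delta}$. The last term is at most $Km/(2n^2)$.
\end{IEEEproof}

\subsection{Atypical Values}

The last attack needs no known entries and works for arbitrarily large $d$. It slightly rescales the signal in each block of the critical entry, with random signs. A mechanism might cancel the effect for one particular size of this perturbation. We show by analyticity that it cannot do so for all sizes.

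\begin{lemma}\label{lem:third}
$m=O(n^6\log^4n)$.
\end{lemma}
\begin{IEEEproof}
\emph{One block.} Fix $\tau$ and omit $k$. Replace the block of entry $j$ by $(1+\gamma/\tau)\theta+g_j$. After averaging over $\theta$, the data of this block form $d$ independent vectors in $\R^n$ with law $\cN(0,\Sigma_\gamma)$, where
\[
 \Sigma_\gamma=I+\lambda cc^\top,\qquad c=(1,\dots,1)^\top+(\gamma/\tau)e_j .
\]
Put $A=\Sigma_0^{-1/2}(\Sigma_\gamma-\Sigma_0)\Sigma_0^{-1/2}$. In terms of the $d$ vectors $x_1,\dots,x_d$ obtained by applying $\Sigma_0^{-1/2}$, the likelihood ratio with respect to $\gamma=0$ is
\[
 \Lambda_\gamma=\prod_{a=1}^d\det(I+A)^{-1/2}\exp\Big(-\tfrac12x_a^\top\big((I+A)^{-1}-I\big)x_a\Big).
\]
We use this formula for complex $\gamma$ with $|\gamma|\le\gamma_0=1/(12\sqrt n)$. As $\Sigma_0\succeq I$, the Frobenius norm of $A$ is at most $3|\gamma|\sqrt{n/d}\le1/(4\sqrt d)$. So $(I+A)^{-1}-I$ has operator norm at most $1/3$. By dominated convergence, $\gamma\mapsto\Lambda_\gamma$ is analytic with values in $L^2$ of the unperturbed law. Evaluating the Gaussian integral gives
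\[
 \E|\Lambda_\gamma|^2=\det(I-AA^*)^{-d/2}\le\Big(1-\frac1{16d}\Big)^{-d/2}\le2 .
\]
Write $\Lambda_\gamma=\sum_r\ell_r\gamma^r$. Then $\ell_0=1$ and $\E\ell_r=0$ for $r\ge1$. By Cauchy's estimate $\|\ell_r\|_2\le2\gamma_0^{-r}$. Define the even and odd parts
\[
 \mathrm{ev}(y)=\sum_r\ell_{2r}y^r,\qquad\mathrm{od}(y)=\sum_r\ell_{2r+1}y^r .
\]
For complex $|y|\le y_0=\gamma_0^2/(4\sqrt m)$ we get $\|\mathrm{od}(y)\|_2\le4/\gamma_0$ and $\|\mathrm{ev}(y)-1\|_2\le1/\sqrt m$. Since $\E\,\mathrm{ev}(y)=1$, the latter gives $\|\mathrm{ev}(y)\|_2^2\le1+1/m$.

\emph{All blocks.} Let $\sigma\in\{-1,1\}^m$ be uniform and perturb block $k$ of entry $j$ with $\gamma=s\sigma_k$, where $0<s\le\sqrt{y_0}$. In this experiment $\E\ip{\Delta}{\sigma}=s\,\Gamma(s^2)$, where
\[
 \Gamma(y)=\sum_k\E\Big[\Delta_k\,\mathrm{od}^k(y)\prod_{k'\ne k}\mathrm{ev}^{k'}(y)\Big]
\]
is computed in the unperturbed experiment. Given $\tau$ the blocks are independent. So $\Gamma$ is analytic and, by Cauchy--Schwarz,
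\[
 |\Gamma(y)|\le m\,(4/\gamma_0)\sqrt e\le80m\sqrt n\qquad\text{for }|y|\le y_0 .
\]
The term $\E[\Delta_k\ell_1^k]$ of $\Gamma(0)$ is the derivative of $\E\Delta_k$ at $\gamma=0$ when only block $k$ is perturbed. Computing this derivative conditionally on $\tau$ and $\theta$ gives $\E[\Delta_k\ip{g_j^k}{\theta^k}/\tau_k]$. Hence $\Gamma(0)\ge m/n$ by \eqref{eq:score}.

\emph{Choice of $s$.} Let $P$ be the Taylor polynomial of $\Gamma$ of degree $N=\lceil\log_2(640n^{3/2})\rceil$. By Cauchy's estimate, $|P-\Gamma|\le80m\sqrt n\,2^{-N}\le\Gamma(0)/8$ on $[0,y_0/2]$. By the extremal property of Chebyshev polynomials, for $0<a<a'$
\[
 |P(0)|\le\bigg(\frac{1+\sqrt{a/a'}}{1-\sqrt{a/a'}}\bigg)^{N}\max_{[a,a']}|P| .
\]
For $a'=y_0/2$ and $a=a'/(16N^2)$ the factor is below $2$. Since $P(0)=\Gamma(0)$, some $y\in[a,a']$ has $|\Gamma(y)|\ge\Gamma(0)/4\ge m/(4n)$. We take
\[
 s=\sqrt y=\Omega\big(n^{-1/2}m^{-1/4}/\log n\big).
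\]

\emph{Privacy.} Given $\theta$, the perturbed entry is independent of the other entries. SP holds for all its values, so Lemma~\ref{lem:attack} applies with $R=\sigma$ and $b=1$. It gives
\[
 \frac{sm}{4n}\le2\sqrt m+4\sqrt\delta\,m .
\]
As $m\le n^7$, we have $s/n=\Omega(n^{-13/4}/\log n)$, while $\sqrt\delta\le n^{-7/2}$. So the last term is at most half of the left side, and $s\sqrt m\le16n$. The bound on $s$ now yields $m^{1/4}=O(n^{3/2}\log n)$.
\end{IEEEproof}

The three attacks match the three conditions of the composition theorem.

\begin{theorem}[Number of Queries]\label{thm:main}
For constants $\ee\in(0,1]$, $\alpha\in(0,1/200]$ and $c\ge7$ there are $n_0,d_0,C$ with the following property. Let $n\ge n_0$, $d\ge d_0$, $0\le K\le n-1$ and
\[
 m^*=\min\{\,n^2\sqrt d,\ n^4/K,\ n^6\,\}.
\]
\begin{enumerate}
\item If $m\le m^*/\log^{22}n$, some mechanism answers the $m$ length queries with error $\alpha$ on $\cG_{m,d}$ and achieves $(\ee,n^{-c},K)$-SP for all of $\cP_{\rm ind}$.
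\item If $m>Cm^*\log^4n$, no mechanism with error $\alpha$ on $\cG_{m,d}$ achieves $(\ee,n^{-c},K)$-SP, even for $\cG_{m,d}$ alone.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For the first part, Lemma~\ref{lem:gauss} gives $|h_k-p_k|\le\alpha/2$ for large $d_0$, and $\zeta\le25m/\sqrt d\le n^2/\log^{21}n$. Apply Theorem~\ref{thm:comp} with error $\alpha/2$. The second part follows from Lemmas~\ref{lem:first}, \ref{lem:second} and~\ref{lem:third}. The restriction in Lemma~\ref{lem:first} is harmless, since $d>n^8$ implies $n^2\sqrt d>n^6$.
\end{IEEEproof}

\section{Applications}\label{sec:appl}

Table~\ref{tab} evaluates Theorem~\ref{thm:main}. For $d\le n^2$ the background knowledge changes the number of length queries by at most polylogarithmic factors. Beyond that point DP stays at $n^3$, while SP keeps gaining until $d=n^8$.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\caption{Optimal number of length queries under the assumptions of Theorem~\ref{thm:main}, up to polylogarithmic factors.}
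\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
known entries & $d=n^2$ & $d=n^4$ & $d=n^6$ & $d\ge n^8$\\
\hline
$K=0$ (SP) & $n^3$ & $n^4$ & $n^5$ & $n^6$\\
$K=1$ & $n^3$ & $n^4$ & $n^4$ & $n^4$\\
$K=\lfloor\sqrt n\rfloor$ & $n^3$ & $n^{3.5}$ & $n^{3.5}$ & $n^{3.5}$\\
$K=n-1$ (DP) & $n^3$ & $n^3$ & $n^3$ & $n^3$\\
\hline
\end{tabular}
\end{table}

The last row bounds all DP mechanisms. The next example shows why a comparison needs such a bound.

\begin{example}\label{ex:table}
For $n=2^{15}$, standard deviation $\sigma=0.0153$, $\ee=0.01$ and $\delta=0.0203$, the first table of \cite{BR26} lists $32$ queries for SP and $3$ for DP. Add independent $\cN(0,\sigma^2)$ noise to $m$ exact frequencies. On neighboring databases the outputs have total variation distance at most $\sqrt m/(n\sigma\sqrt{2\pi})$. This is below $0.0203$ for $m=650$. So DP permits at least $650$ queries with these parameters.
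\end{example}

A common way to express that the data has enough entropy is to require all property probabilities to lie in a given interval. The distributions satisfying this form a convex collection. For such collections there is no gap in the exponent.

\begin{theorem}[Convex Collections]\label{thm:convex}
Let $\cP$ be convex and $\ee\le1$. Suppose that $M$ uses $n$ entries, achieves $(\ee,\delta,0)$-SP for $\cP$, and answers $m$ property queries with error $\alpha$ on $\cP$. Then an $(\ee,\delta)$-DP mechanism answers them with error $2\alpha$ on $\cP$ using $2n\lceil\alpha^{-2}\rceil$ entries.
\end{theorem}
\begin{IEEEproof}
Split the database into $2n$ groups of size $\lceil\alpha^{-2}\rceil$. Project the frequency vector of group $i$ onto the closure of the convex set $\{p(\mu):\mu\in\cP\}$. By a fixed rule choose $\pi_i\in\cP$ with $p(\pi_i)$ within distance $\alpha\sqrt m/2$ of the projection. Run $M$ on $n$ fresh draws from $\bar\pi=\frac1{2n}\sum_i\pi_i\in\cP$.

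A frequency vector has mean square distance at most $\alpha^2m/4$ from $p(\mu)$, and projecting does not increase it. By the triangle inequality and convexity, $\E\|p(\bar\pi)-p(\mu)\|^2\le\alpha^2m$. So the total error is at most $2\alpha$.

Changing one entry replaces one $\pi_i$ by some $\pi_i'$. For $s\in[0,1]$ the distribution $\bar\pi_s=\bar\pi+s(\pi_i'-\pi_i)/(2n)$ lies in $\cP$. Fix an output event. Let $a(s)$ be its probability for entries drawn from $\bar\pi_s$, and $a_{j,v}(s)$ its probability when entry $j$ is fixed to $v$. Since $\inf_va_{j,v}(s)\le a(s)$, SP gives
\[
 \sup_va_{j,v}(s)-\inf_va_{j,v}(s)\le(e^\ee-1)a(s)+\delta .
\]
By the product rule,
\[
 a'(s)=\frac1{2n}\sum_{j=1}^n\int a_{j,v}(s)\,d(\pi_i'-\pi_i)(v)\le\ee\,a(s)+\delta/2 .
\]
Gr\"onwall's inequality yields $a(1)\le e^\ee a(0)+\delta$.
\end{IEEEproof}

\section{Conclusion}

Limited background knowledge can change the exponent in the number of property queries that a database supports. For length queries on high-dimensional Gaussian data, with constant $\ee$, small constant error and polynomially small $\delta\le n^{-7}$, the exponent rises from $3$ to $6$. The advantage is sensitive to the assumption: one known entry lowers the exponent to $4$, and each doubling of the number of known entries then halves the number of queries, up to logarithmic factors. On convex collections the exponent does not change at all.

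These results are asymptotic. The separation needs blocks of dimension well above $n^2$, the logarithmic factors have not been optimized, and a direct search for a largest regular set takes quasipolynomial time. It remains to determine the exact dependence on $\ee$ and $\alpha$, and to treat pair queries on overlapping, adaptively chosen blocks.

\begin{thebibliography}{99}
\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' TCC, 2006.
\bibitem{BBG11} R.~Bhaskar, A.~Bhowmick, V.~Goyal, S.~Laxman, and A.~Thakurta, ``Noiseless database privacy,'' ASIACRYPT, 2011.
\bibitem{BGKS13} R.~Bassily, A.~Groce, J.~Katz, and A.~Smith, ``Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy,'' FOCS, 2013.
\bibitem{DMKB19} D.~Desfontaines, E.~Mohammadi, E.~Krahmer, and D.~Basin, ``Differential privacy with partial knowledge,'' arXiv:1905.00650.
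\bibitem{BR25} D.~Breutigam and R.~Reischuk, ``Statistical privacy,'' arXiv:2501.12893.
\bibitem{SU20} T.~Steinke and J.~Ullman, ``The pitfalls of average-case differential privacy,'' DifferentialPrivacy.org, 2020.
\bibitem{BR26} D.~Breutigam and R.~Reischuk, ``Parallel composition for statistical privacy,'' arXiv:2602.09627.
\bibitem{BR25b} D.~Breutigam and R.~Reischuk, ``Improving statistical privacy by subsampling,'' arXiv:2504.11429.
\bibitem{KM14} D.~Kifer and A.~Machanavajjhala, ``Pufferfish: A framework for mathematical privacy definitions,'' ACM Trans. Database Syst., vol.~39, 2014.
\bibitem{BHG26} J.~Bai, G.~He, X.~Gu, D.~Kifer, and K.~Maeng, ``Composition for Pufferfish privacy,'' arXiv:2602.02718.
\bibitem{BUV14} M.~Bun, J.~Ullman, and S.~Vadhan, ``Fingerprinting codes and the price of approximate differential privacy,'' STOC, 2014.
\bibitem{DSS15} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan, ``Robust traceability from trace amounts,'' FOCS, 2015.
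\bibitem{KU20} G.~Kamath and J.~Ullman, ``A primer on private statistics,'' arXiv:2005.00010.
\bibitem{CWZ23} T.~T. Cai, Y.~Wang, and L.~Zhang, ``Score attack: A lower bound technique for optimal differentially private learning,'' arXiv:2303.07152.
\bibitem{GL95} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' Bernoulli, vol.~1, 1995.
\bibitem{BCS18} C.~Borgs, J.~Chayes, A.~Smith, and I.~Zadik, ``Revealing network structure, confidentially: Improved rates for node-private graphon estimation,'' FOCS, 2018.
\bibitem{SU19} A.~Sealfon and J.~Ullman, ``Efficiently estimating Erd\H{o}s--R\'enyi graphs with node differential privacy,'' NeurIPS, 2019.
\bibitem{N22} S.~Narayanan, ``Private high-dimensional hypothesis testing,'' COLT, 2022, arXiv:2203.01537.
\bibitem{CLP24} K.~Chaudhuri, P.-L. Loh, S.~Pandey, and P.~Sarkar, ``On differentially private U statistics,'' arXiv:2407.04945.
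\bibitem{CHL23} C.~Canonne, S.~B. Hopkins, J.~Li, A.~Liu, and S.~Narayanan, ``The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination,'' FOCS, 2023, arXiv:2307.10273.
\bibitem{DL09} C.~Dwork and J.~Lei, ``Differential privacy and robust statistics,'' STOC, 2009.
\bibitem{AG76} R.~Ahlswede and P.~G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' Ann. Probab., vol.~4, 1976.
\bibitem{MOS13} E.~Mossel, K.~Oleszkiewicz, and A.~Sen, ``On reverse hypercontractivity,'' Geom. Funct. Anal., vol.~23, 2013.
\bibitem{EH14} T.~van Erven and P.~Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' IEEE Trans. Inf. Theory, vol.~60, 2014.
\bibitem{M03} A.~Maurer, ``A bound on the deviation probability for sums of non-negative random variables,'' J. Inequal. Pure Appl. Math., vol.~4, 2003.
\bibitem{BS16} M.~Bun and T.~Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' TCC, 2016.
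\end{thebibliography}

\end{document}
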